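\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\eps}{\varepsilon}

\title{Exact Minimax Risk for the Division Kernel\\ of a Size-Structured Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

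\begin{document}
\maketitle

\begin{abstract}
A population of growing and dividing cells is observed on $[0,T]$, and the density $h$ of the fraction inherited by a daughter cell is to be estimated. For constant growth and division rates, Hoang found the adaptive minimax rate, up to a power of $T$ when there is a single ancestor. We remove this factor, allow both rates to be unknown functions of the size, and determine the exact asymptotic minimax constant on Sobolev balls. One estimator, without tuning parameters, achieves all of this. The constant depends on the law of the limit of the normalized population size. For constant rates it is strictly smaller than the constant obtained by averaging Pinsker's bound over the number of divisions.
\end{abstract}

\section{Introduction}

When a cell divides, a random fraction $\Gamma$ of its size goes to one daughter and the rest to the other. The density $h$ of $\Gamma$ is the division kernel. It describes the asymmetry of division. Its recovery from size distributions is an inverse problem, studied by Hoang, Pham Ngoc, Rivoirard and Tran \cite{HPRT} and by Doumic, Escobedo and Tournus \cite{DET}. Individual-based data have been used to estimate the division rate by Doumic \textit{et al.} \cite{DHKR} and by Hoffmann and Olivier \cite{HO}.

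The estimation of $h$ from the complete history on $[0,T]$ was treated by Hoang \cite{Hoang}, for $N_0$ ancestors, a constant growth speed and a constant division rate $R$. Put
\[
a=\frac{2\beta}{2\beta+1}.
\]
On H\"older classes of smoothness $\beta$ below the order of the smoothing kernel, Theorem 3 of \cite{Hoang} bounds the mean integrated squared error (MISE) of a Goldenshluger--Lepski estimator by a multiple of $e^{-aRT}$ if $N_0>1$, and, for large $T$, of $T^ae^{-aRT}$ if $N_0=1$. Theorem 4 there gives a lower bound of order $e^{-aRT}$.

Here a cell of size $x$ grows at speed $g(x)$ and divides at rate $B(x)$, and the estimator uses neither function. The number $M_T$ of divisions is then asymptotic to $W_he^{\lambda(h)T}$, where the Malthus exponent $\lambda(h)$ and the law of $W_h>0$ both depend on the unknown $h$. Suppose, for instance, that $B$ is nondecreasing. Under the assumptions of Section 2 we prove the following.
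\begin{itemize}
\item On H\"older classes the optimal rate is exactly $e^{-a\lambda(h)T}$. It is attained adaptively for all $\beta>0$ and all $N_0\ge1$.
\item On Sobolev balls with $\beta>1/2$, the minimax risk normalized by this rate converges, and the same estimator attains the limit. In the model of \cite{Hoang}, the minimax MISE on the ball of radius $L$ is equivalent to
\[
\big((2\beta+1)L^2\big)^{1-a}\left(\frac1{2\pi}\int_0^\infty\Big(\E\frac1{(1+vW)^2}\Big)^{1/a}dv\right)^{a}e^{-aRT},
\qquad W\sim\mathrm{Gamma}(N_0,1).
\]
\end{itemize}
These conclusions hold more generally when $a\lambda(h)<N_0B(\infty)$ on the class. Without this condition the optimal exponent is $\min\{a\lambda(h),N_0B(\infty)\}$. We do not determine the exact constant on H\"older classes, nor the subexponential factors when the condition fails.

If $B$ is constant, $M_T$ is independent of the fractions, and the factor $T^a$ alone could be removed by choosing the oracle bandwidth conditionally on $M_T$. Conditioning does not give the other results. For general $B$ the sample size depends on the sample. Even for constant $B$, conditioning gives the wrong constant, because the least favourable kernel has to be chosen before $M_T$ is drawn.

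Exact constants for a fixed sample size go back to Pinsker \cite{Pinsker}, and to Efromovich and Pinsker \cite{EP} for densities. Adaptation by blockwise shrinkage was developed by Efromovich \cite{E85}, Cavalier and Tsybakov \cite{CT} and Rigollet \cite{Rigollet}, and our estimator is of this classical type. We need an oracle inequality for it that holds pathwise and for all sample sizes at once. Efromovich \cite{E89,E95} studied sequential problems in which the statistician chooses the stopping time; here the population imposes it. For random linear Gaussian observations, Pathak, Wainwright and Xiao \cite{PWX} characterize the minimax risk on ellipsoids, up to a universal factor, by maximizing an averaged Bayes risk over prior covariances. Lemma \ref{lem:var} solves a variational problem of that kind. Our lower bounds use the van Trees inequality as in Gill and Levit \cite{GL}, with local perturbations in the spirit of Golubev \cite{Golubev}.

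Section 2 presents the model and the estimator, then an oracle inequality (Theorem \ref{th:oracle}) and the main results (Theorems \ref{th:upper} and \ref{th:lower}). Section 3 treats examples, and Section 4 contains the proofs.

\bigskip
\noindent\textbf{Notation}\quad The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[0,1]$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set. The set $\cD$ consists of the continuous probability densities on $[0,1]$ with $h(\gamma)=h(1-\gamma)$, and carries the uniform distance. For $h\in\cD$ we have, in $\mathbb L^2$,
\[
h=1+\sum_{j\ge1}\theta_j\varphi_j,\qquad \varphi_j(\gamma)=\sqrt2\cos(2\pi j\gamma),\qquad \theta_j=\theta_j(h)=\int_0^1h\varphi_j .
\]
For a set of indices $J$, $\theta_J=(\theta_j)_{j\in J}$. The positive constants $c,C$ may change from line to line.

\section{Microscopic model and blockwise estimator of $h$}

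\subsection{The model}

At time $0$ there are $N_0\ge1$ cells with deterministic positive sizes. Sizes follow the flow $\Phi_t$ of $\dot x=g(x)$. A cell of size $x$ divides at rate $B(x)$ into cells of sizes $\Gamma x$ and $(1-\Gamma)x$, where $\Gamma$ has density $h\in\cD$ and is independent of the past.

\begin{assumption}\label{ass}
The functions $g\in C^1(0,\infty)$ and $B\in C(0,\infty)$ are positive, and:
\begin{itemize}
\item[i)] $c_0\min(x,1)\le g(x)\le c_1(1+x)$ for some $c_0,c_1>0$;
\item[ii)] $B$ is bounded near $0$ and has a limit $B_\infty\in(0,\infty]$ at infinity;
\item[iii)] $xB(x)/g(x)$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. It covers constant rates, and also linear or exponential growth with $B(x)=Rx^p$, $p>0$.

Let $Z_t$ be the sum of the Dirac masses at the sizes of the cells alive at time $t$, and set
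\[
N_t=\langle Z_t,1\rangle,\qquad M_t=N_t-N_0,\qquad \Mb_t=\max(M_t,1).
\]
On a bounded time interval the sizes, and hence the rates, are bounded. So $N_t$ is dominated there by a Yule process.

We use the following construction. Attach independent standard exponential variables $E_u$ to all possible cell labels $u$, and take an independent i.i.d.\ sequence $(\Gamma_i)_{i\ge1}$ with density $h$. Cell $u$ divides when its integrated division rate reaches $E_u$, and the $i$th division in chronological order uses $\Gamma_i$. With $\cG_n=\sigma((E_u)_u,\Gamma_1,\dots,\Gamma_n)$,
\begin{equation}\label{eq:stop}
\{M_T\le n\}\in\cG_n,\text{ and on this event the history on $[0,T]$ is $\cG_n$-measurable.}
\end{equation}
The map from $((E_u),(\Gamma_i))$ to the history does not involve $h$.

\begin{proposition}\label{prop:N}
For each $h\in\cD$ there are a number $\lambda(h)$, with $0<\lambda(h)\le\sup B$, and an almost surely positive random variable $W_h$ such that $e^{-\lambda(h)T}N_T\to W_h$ in $\mathbb L^1(\PP_h)$. Moreover:
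\begin{itemize}
\item[i)] The function $\lambda$ is locally Lipschitz on $\cD$.
\item[ii)] Let $h_i\to h$ in $\cD$ and $T_i\to\infty$. Then both $W_{h_i}$ and $e^{-\lambda(h_i)T_i}\Mb_{T_i}$, under $\PP_{h_i}$, converge in law to $W_h$.
\item[iii)] Let $\cK\subset\cD$ be compact and $0<b<B_\infty$. There is a constant $C$ such that
\[
\PP_h\big(\Mb_T\le y\,e^{\lambda(h)T}\big)\le C\,y^{N_0b/\lambda(h)}\qquad(h\in\cK,\ T\ge0,\ y>0).
\]
\end{itemize}
\end{proposition}

For a fixed kernel, convergence results of this type are known; see Bertoin and Watson \cite{BW} and Bansaye, Berah and Cloez \cite{BBC}. The minimax problem requires the uniform statements i)--iii). We derive them starting from the ergodic theorem of Bansaye, Cloez, Gabriel and Marguet \cite{BCGM}.

\subsection{Estimation of the division kernel}

\noindent\textbf{Construction of the estimator}\\[4pt]
For $l\ge0$, cut $\{2^l,\dots,2^{l+1}-1\}$ into $l+1$ intervals whose lengths differ by at most one. These are the blocks of level $l$. Each of them satisfies
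\begin{equation}\label{eq:ratio}
\max J/\min J\le1+1/(l+1).
\end{equation}

\begin{definition}
Set $\hat h_0=1$. For $n\ge1$, let $\mathcal J_n$ be the set of blocks whose level satisfies $2^l\le n$, put $\hat\theta_j=n^{-1}\sum_{i\le n}\varphi_j(\Gamma_i)$, and define
\[
\hat h_n=1+\sum_{J\in\mathcal J_n}\Big(1-\frac{|J|}{n|\hat\theta_J|^2}\Big)_+\sum_{j\in J}\hat\theta_j\varphi_j ,
\]
where a block with $\hat\theta_J=0$ contributes zero. Our estimator at time $T$ is $\hat h=\hat h_{M_T}$.
\end{definition}

\noindent\textbf{Oracle inequality}\\[4pt]
The benchmark is
\[
\cR_n(h)=\sum_{J}\frac{|J|\,|\theta_J|^2}{|J|+n|\theta_J|^2}+\sum_{j>n}\theta_j^2 ,
\]
where the first sum is over all blocks. Its term of index $J$ is the optimal bias-variance trade-off $\min_w\{(1-w)^2|\theta_J|^2+w^2|J|/n\}$.

\begin{theorem}\label{th:oracle}
Let $h\in\cD$ with $\|h\|_\infty\le H$. There is a random variable $\Lambda\ge0$, with $\E_h\Lambda^q\le C(q,H)$ for every $q\ge1$, such that almost surely
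\begin{equation}\label{eq:path}
\|\hat h_n-h\|_2\le\cR_n(h)^{1/2}+\Lambda\,\frac{\log^3(en)}{\sqrt n}\qquad\text{for all }n\ge1.
\end{equation}
For every $\rho\in(0,1)$ and $T\ge0$,
\begin{equation}\label{eq:oracle}
\big(\E_h\|\hat h-h\|_2^2\big)^{1/2}\le\big(\E_h\cR_{\Mb_T}(h)\big)^{1/2}+C(\rho,H)\big(\E_h\Mb_T^{\,-1}\big)^{\rho/2}.
\end{equation}
\end{theorem}

The leading constant is one, and the proof allows any dependence between $M_T$ and the fractions.

\medskip
\noindent\textbf{Upper and lower bounds}

\begin{definition}
Let $\beta,L>0$ and $k=\lceil\beta\rceil-1$. The class $\cH(\beta,L)$ consists of the $h\in\cD$ whose $1$-periodic extension is $k$ times differentiable and satisfies $|h^{(k)}(x)-h^{(k)}(y)|\le L|x-y|^{\beta-k}$ on $\mathbb R$. The class $\cH^0(\beta,L)$ is defined in the same way with the extension by zero. For $\beta>1/2$,
\[
\cS(\beta,L)=\{h\in\cD:|h|_\beta\le L\},\qquad |h|_\beta^2=\sum_{j\ge1}(2\pi j)^{2\beta}\theta_j^2 .
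\]
\end{definition}

All three classes are compact in $\cD$, and $\cH^0(\beta,L)\subset\cH(\beta,2L)$. The upper bound of \cite{Hoang} concerns $\cH^0$. The lower bound there perturbs the uniform density, which lies in $\cH$. We treat both classes. For a class $\cC$ of smoothness $\beta$, consider the condition
\begin{equation}\label{eq:cond}
a\max_{h\in\cC}\lambda(h)<N_0B_\infty .
\end{equation}
It holds for all $\beta$, $L$ and $N_0$ whenever $B_\infty=\sup B$, in particular if $B$ is constant, nondecreasing or unbounded.

For a positive random variable $Y$, define
\[
I_\beta(Y)=\int_0^\infty\big(\E(1+vY)^{-2}\big)^{1/a}\,dv,
\]
and set
\begin{equation}\label{eq:Cstar}
C^*(\beta,L)=\sup_{h\in\cS(\beta,L)}\Big((2\beta+1)\big(L^2-|h|_\beta^2\big)\Big)^{1-a}\Big(\frac{I_\beta(W_h)}{2\pi}\Big)^{a}.
\end{equation}

\begin{theorem}\label{th:upper}
Let $N_0\ge1$ and $L>0$.
\begin{itemize}
\item[i)] Let $\beta>0$ and let $\cC$ be $\cH(\beta,L)$ or $\cH^0(\beta,L)$. Under \eqref{eq:cond}, there is a constant $C$ such that
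\[
\E_h\|\hat h-h\|_2^2\le Ce^{-a\lambda(h)T}\qquad(h\in\cC,\ T\ge0).
\]
\item[ii)] Let $\beta>1/2$ and $\cC=\cS(\beta,L)$. Under \eqref{eq:cond}, we have $0<C^*(\beta,L)<\infty$ and
\[
\limsup_{T\to\infty}\ \sup_{h\in\cC}\ e^{a\lambda(h)T}\,\E_h\|\hat h-h\|_2^2\le C^*(\beta,L).
\]
\end{itemize}
\end{theorem}

The normalized minimax risk is
\[
\mathfrak R_T(\cC)=\inf_{\tilde h_T}\ \sup_{h\in\cC}\ e^{a\lambda(h)T}\,\E_h\|\tilde h_T-h\|_2^2 .
\]
The infimum is over all estimators based on the sizes, division times and genealogy on $[0,T]$. They may depend on $g$, $B$, $\beta$ and $L$.

\begin{theorem}\label{th:lower}
Let $N_0\ge1$ and $L>0$.
\begin{itemize}
\item[i)] For $\beta>0$, $\liminf_{T\to\infty}\mathfrak R_T(\cH(\beta,L))>0$. The same holds for $\cH^0(\beta,L)$ if $\cH^0(\beta,L')$ is nonempty for some $L'<L$.
\item[ii)] Let $\beta>1/2$ and let $\cS(\beta,L)$ satisfy \eqref{eq:cond}. Then
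\[
\liminf_{T\to\infty}\mathfrak R_T(\cS(\beta,L))\ge C^*(\beta,L).
\]
\end{itemize}
\end{theorem}

Thus $\mathfrak R_T(\cS(\beta,L))\to C^*(\beta,L)$, and $\hat h$ attains this limit on all these balls simultaneously. The next statement describes what happens without \eqref{eq:cond}.

\begin{proposition}\label{prop:phase}
Let $\cC$ be any of the three classes, and put $\mu(h)=\min\{a\lambda(h),N_0B_\infty\}$. For every $\eps>0$ there is a constant $C$ such that
\[
\E_h\|\hat h-h\|_2^2\le Ce^{-(\mu(h)-\eps)T}\qquad(h\in\cC,\ T\ge0).
\]
If $B_\infty<\infty$, then for any distinct $h_1,h_2\in\cD$,
\[
\inf_{\tilde h_T}\ \max_{i=1,2}\ \E_{h_i}\|\tilde h_T-h_i\|_2^2\ge e^{-(N_0B_\infty+o(1))T}.
\]
\end{proposition}

The classes are convex and $\lambda$ is continuous. Hence $\mathfrak R_T(\cC)\to\infty$ if $\cC$ has more than one element and the inequality in \eqref{eq:cond} is strictly reversed. So \eqref{eq:cond} is necessary for Theorem \ref{th:upper}, except possibly in the case of equality. A similar transition occurs for the harmonic moments of Galton--Watson processes (Ney and Vidyashankar \cite{NV}).

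\section{Examples}

\subsection{Constant division rate}

If $B\equiv R$, then $(N_t)$ is a Yule process. Thus $\lambda(h)=R$ and $W_h$ has the $\mathrm{Gamma}(N_0,1)$ law for every $h$. Condition \eqref{eq:cond} holds, and the supremum in \eqref{eq:Cstar} is attained at $h=1$.

\begin{corollary}
In the model of \cite{Hoang}, for every $N_0\ge1$ and $\beta>0$, the maximal MISE of $\hat h$ on the H\"older classes is $O(e^{-aRT})$. For $\beta>1/2$, its maximal MISE on $\cS(\beta,L)$ and the minimax MISE are both equivalent to $C^*e^{-aRT}$, where
\[
C^*=\big((2\beta+1)L^2\big)^{1-a}\left[\frac1{2\pi}\int_0^\infty\left(\int_0^\infty\frac{w^{N_0-1}e^{-w}\,dw}{(N_0-1)!\,(1+vw)^2}\right)^{1/a}dv\right]^a.
\]
\end{corollary}

For a constant $w>0$ we have $I_\beta(w)=\beta/((\beta+1)w)$. Replacing $W$ by $1$ therefore gives Pinsker's constant for this ellipsoid,
\[
C_{\mathrm P}=\big((2\beta+1)L^2\big)^{1-a}\Big(\frac{\beta}{2\pi(\beta+1)}\Big)^a .
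\]
With $W\sim\mathrm{Gamma}(N_0,1)$,
\[
C_{\mathrm P}\,(\E W)^{-a}<C^*<C_{\mathrm P}\,\E[W^{-a}].
\]
The first inequality is Jensen's inequality for $w\mapsto(1+vw)^{-2}$. The second is Minkowski's integral inequality in $\mathbb L^{1/a}(dv)$. It is strict because the functions $v\mapsto(1+vw)^{-2}$ are not proportional to one another. So Pinsker's bound evaluated at the mean sample size is too small, and Pinsker's bound averaged over the sample size is too large.

\subsection{Exponential growth}

Let $g(x)=\alpha x$ and $B(x)=Rx^p$ with $p>0$. Then $B_\infty=\infty$, so \eqref{eq:cond} holds. The total size is deterministic and proportional to $e^{\alpha t}$. Applying \eqref{eq:gap} below to $f(x)=x$ gives $\lambda(h)=\alpha$. The minimax rate is $e^{-a\alpha T}$, whatever $R$, $p$ and $N_0$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:N}}

In this proof, a subscript $x$ on $\PP$ or $\E$ indicates a single ancestor of size $x$. The mean semigroup $P_tf(x)=\E_x\langle Z_t,f\rangle$ has generator
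\[
\cA f(x)=g(x)f'(x)+B(x)\Big(2\int_0^1f(\gamma x)h(\gamma)\,d\gamma-f(x)\Big).
\]
The function $P_t1\ge1$ is nondecreasing in $t$. For $1<r<8$, let $V_r(x)=x^{-r/8}+x^r\ge1$. We write $\|f\|_V=\sup|f|/V$, and use the same symbol for the operator norm.

We use the following case of \cite[Theorem 2.1 and Lemma 3.4]{BCGM}, in which the auxiliary function of that paper is taken equal to $1$. Let $(P_t)$ be a semigroup of positive kernels and $V\ge1$, with $\|P_tV\|_V$ locally bounded in $t$. Suppose that there are $\tau>0$, $\varrho\in(0,1)$, a set $K$ on which $V$ is bounded, and a probability measure $\nu$ on $K$, such that
\begin{itemize}
\item[(a)] $P_\tau V\le\varrho V+C\mathbf 1_K$ and $P_\tau1\ge1$;
\item[(b)] $P_\tau(x,\cdot)\ge c\,\nu$ for all $x\in K$;
\item[(c)] $\sup_KP_{n\tau}1\le C\,\nu(P_{n\tau}1)$ for all $n\ge1$.
\end{itemize}
Then there are $\lambda\in\mathbb R$, $\omega,\kappa>0$, a function $\psi$ with $cV^{-\kappa}\le\psi\le CV$, and a positive measure $\pi$ with $\pi(V)<\infty$ and $\pi(\psi)=1$, such that $P_t\psi=e^{\lambda t}\psi$, $\pi P_t=e^{\lambda t}\pi$ and
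\begin{equation}\label{eq:gap}
\|e^{-\lambda t}P_tf-\pi(f)\psi\|_V\le Ce^{-\omega t}\|f\|_V .
\end{equation}
We normalize by $\pi(1)=1$.

\medskip
\noindent\textbf{1) Drift estimates.}
With $q=r/8$,
\[
\cA V_r(x)=x^{-q}\Big(-q\frac{g(x)}x+(2\E\Gamma^{-q}-1)B(x)\Big)+x^r\Big(r\frac{g(x)}x-(1-2\E\Gamma^r)B(x)\Big).
\]
Here $\E\Gamma^{-q}<\infty$ and $2\E\Gamma^r<2\E\Gamma=1$. By Assumption \ref{ass}, the ratio $\cA V_r/V_r$ is equivalent to $-qg(x)/x$ at $0$ and to $-(1-2\E\Gamma^r)B(x)$ at infinity. Hence $\cA V_r\le C-c(1+B)V_r$. Dynkin's formula, with localization and Fatou's lemma, gives
\begin{equation}\label{eq:dynkin}
e^{ct}P_tV_r+c\int_0^tP_s(BV_r)\,ds\le V_r+C\int_0^te^{cs}P_s1\,ds .
\end{equation}
Since $1\le V_r$, Gronwall's lemma yields
\begin{equation}\label{eq:local}
P_tV_r+\int_0^tP_s(BV_r)\,ds\le Ce^{Ct}V_r .
\end{equation}
These constants are locally uniform in $h$.

\medskip
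\noindent\textbf{2) Spectral gap for a fixed kernel.}
Fix $h$ and $V=V_r$. The kernel $h$ is positive on some interval $(\gamma_-,\gamma_+)$ with $0<\gamma_-<\gamma_+<1$. For large $k$, consecutive intervals $(\gamma_-^k,\gamma_+^k)$ overlap. So there is $\gamma_*>0$ such that each number in $(0,\gamma_*)$ is a finite product of elements of $(\gamma_-,\gamma_+)$. Choose $\tau$ with $\gamma_*e^{c_0\tau}>2$.

For $1<r'<r$, \eqref{eq:dynkin} and \eqref{eq:local} give $P_\tau V\le e^{-c\tau}V+CV_{r'}$. Since $V_{r'}=o(V)$ at $0$ and at infinity, (a) holds with $K=[\underline x,\bar x]$. Enlarging $K$, we assume $\underline x<\gamma_*/2$ and $\bar x>2\underline x$.

Let $x\in K$ and $0<y<2\underline x$. Since $\Phi_\tau(x)\ge\min(e^{c_0\tau}x,1)$, we have $y<\gamma_*\Phi_\tau(x)$. Thus $y=\gamma_1\cdots\gamma_k\Phi_\tau(x)$ with all $\gamma_i\in(\gamma_-,\gamma_+)$. Consider lineages that start near $x$ and undergo exactly $k$ divisions before $\tau$, at times near $\tau$ and with fractions near $\gamma_1,\dots,\gamma_k$. Their intensity, with respect to Lebesgue measure on the ordered times and the fractions, is bounded below. With the other variables fixed, the size at time $\tau$ is an increasing $C^1$ function of the last fraction, with bounded derivative. If those other variables are close enough to their reference values, the range of this function contains a fixed neighbourhood of $y$. A change of variable gives $P_\tau(x',dy')\ge c\,dy'$ for $x'$ near $x$ and $y'$ near $y$. By compactness of $K$, each $y\in(0,2\underline x)$ therefore has a neighbourhood $O_y$ such that
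\begin{equation}\label{eq:minor}
P_\tau(x,dy')\ge c_y\mathbf 1_{O_y}(y')\,dy'\qquad(x\in K),
\end{equation}
with $c_y>0$. Taking $y=3\underline x/2$ and $\nu$ uniform on $O_y\cap K$ proves (b).

For (c), choose an integer $l$ with $\Phi_{l\tau}(\underline x/2)\ge\bar x$. A cell of size $z\in[\underline x/2,\underline x]$ reaches any given $x\in K$ within time $l\tau$, without dividing, with probability at least $c$. Monotonicity in time gives $P_{(n+l)\tau}1(z)\ge cP_{n\tau}1(x)$. By \eqref{eq:minor} with $y=3\underline x/4$, and then \eqref{eq:local},
\[
\sup_KP_{n\tau}1\le C\nu(P_{(n+l+1)\tau}1)\le C\nu(P_{n\tau}V).
\]
By (a), $\nu(P_{(n+1)\tau}V)\le\varrho\,\nu(P_{n\tau}V)+C\nu(P_{n\tau}1)$. Iterating, and using monotonicity again, we get $\nu(P_{n\tau}V)\le C\nu(P_{n\tau}1)$. This proves (c).

So \eqref{eq:gap} holds for every $V_r$. As $\psi=\lim e^{-\lambda t}P_t1$, neither $\lambda$ nor $\psi$ depends on $r$. Every cell eventually divides, so $P_t1\to\infty$ and $\lambda>0$. Comparison with a Yule process gives $\lambda\le\sup B$.

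\medskip
\noindent\textbf{3) Dependence on the kernel.}
Indicate the kernel by a superscript. Since $V_r(\gamma x)\le\gamma^{-r/8}V_r(x)$ for $\gamma\le1$, the integral operator $\cA^h-\cA^{h'}$ satisfies
\[
|(\cA^h-\cA^{h'})f|\le C\|h-h'\|_\infty\|f\|_V\,BV .
\]
Duhamel's formula reads
\[
P^h_tf-P_t^{h'}f=\int_0^tP_s^h(\cA^h-\cA^{h'})P^{h'}_{t-s}f\,ds .
\]
It holds for bounded $f$ because the rates are bounded on the sizes reachable by time $t$, and extends to $|f|\le V$ by dominated convergence. With \eqref{eq:local}, it shows that $h\mapsto P_\tau^h$ is locally Lipschitz in operator norm.

Fix $h_0$. By \eqref{eq:gap}, $e^{\lambda(h_0)\tau}$ is an algebraically simple eigenvalue of $P_\tau^{h_0}$, and the rest of the spectrum lies in a disc of strictly smaller radius. Take a circle centred at $0$ enclosing that disc, and a small circle around the eigenvalue lying outside the first one. For $h$ near $h_0$, the resolvent of $P_\tau^h$ is bounded and Lipschitz in $h$ on both circles. By Cauchy's formula (see \cite[Chapter IV, \S3]{Kato}), the leading eigenvalue and its rank-one projection are Lipschitz in $h$, and \eqref{eq:gap} holds at the times $n\tau$ with constants uniform near $h_0$. Inequality \eqref{eq:local} covers the intermediate times. This proves i), and shows that the constants in \eqref{eq:gap} are locally uniform in $h$.

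\medskip
\noindent\textbf{4) The limit $W_h$.}
Classify ordered pairs of distinct cells by the division of their last common ancestor. This gives
\[
\E_x[N_t(N_t-1)]=2\int_0^tP_s(BF_{t-s})(x)\,ds,\qquad
F_u(y)=\int_0^1P_u1(\gamma y)\,P_u1((1-\gamma)y)\,h(\gamma)\,d\gamma .
\]
By \eqref{eq:gap} for $V_2$, we have $F_u\le Ce^{2\lambda u}V_2^2\le Ce^{2\lambda u}V_4$. By \eqref{eq:local} and \eqref{eq:gap} for $V_4$, we have $\int_k^{k+1}P_s(BV_4)\,ds\le Ce^{\lambda k}V_4$. Summing over $k$,
\begin{equation}\label{eq:second}
\E_xN_t^2\le Ce^{2\lambda t}V_4(x).
\end{equation}
Now start from any fixed finite population, and let $\mathcal F_s$ be the history up to time $s\le t$. Given $\mathcal F_s$, $N_t$ is a sum of independent subpopulation sizes. Bounding its conditional variance by \eqref{eq:second} and approximating its conditional mean by \eqref{eq:gap}, we get
\begin{align*}
\E\big|e^{-\lambda t}N_t-e^{-\lambda s}\langle Z_s,\psi\rangle\big|
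&\le Ce^{-\lambda s}\big(\E\langle Z_s,V_4\rangle\big)^{1/2}+Ce^{-\omega(t-s)-\lambda s}\,\E\langle Z_s,V_2\rangle\\
&\le C\big(e^{-\lambda s/2}+e^{-\omega(t-s)}\big).
\end{align*}
Apply this at times $t$ and $t'\ge t$, with $s=t/2$ in both cases. It follows that $e^{-\lambda t}N_t$ has an $\mathbb L^1$ limit $W_h$, and that $\E|e^{-\lambda t}N_t-W_h|\le Ce^{-ct}$ locally uniformly in $h$. For fixed $t$ and $n$, the probability $\PP_h(M_t=n)$ is continuous in $h$ by \eqref{eq:stop}. So the law of $e^{-\lambda(h)t}N_t$ is continuous in $h$, and the uniform convergence proves ii).

To prove positivity, put $p_0(x)=\PP_x(W_h=0)$. We have $\E_xW_h=\psi(x)$ and $\E_xW_h^2\le CV_4(x)$. The Cauchy--Schwarz inequality gives $\sup_Kp_0<1$. By (a) and $V\ge1$, the probability that no cell lies in $K$ at any of the times $n\tau,\dots,(n+k-1)\tau$ is at most $\varrho^k\E\langle Z_{n\tau},V\rangle$. Hence, almost surely, $K$ is occupied at infinitely many times $n\tau$. By the branching property, $\PP(W_h=0\mid\mathcal F_{n\tau})\le\sup_Kp_0$ at each such time. This conditional probability converges to $\mathbf 1_{\{W_h=0\}}$, so $W_h>0$ almost surely.

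\medskip
\noindent\textbf{5) The lower tail.}
Let $H=\max_{\cK}\|h\|_\infty$ and $v(y)=v_{h,t,\eps}(y)=\PP_y(N_t\le\eps e^{\lambda(h)t})$. We claim that, for every $z>0$,
\begin{equation}\label{eq:small}
\lim_{\eps\to0}\ \sup_{h\in\cK,\ t\ge0}\ \int_0^zv_{h,t,\eps}(y)\,dy=0 .
\end{equation}
It suffices to consider sequences $\eps_i\to0$ and $h_i\to h$, with $t_i$ either bounded or tending to infinity. In the first case the integrand is eventually zero, as $N_t\ge1$. In the second it tends to zero for each $y$, by Step 4. Dominated convergence proves the claim.

Write $\Gamma^+=\max(\Gamma,1-\Gamma)$ and $\Gamma^-=1-\Gamma^+$. Choose successively:
\begin{itemize}
\item $\delta\in(0,1/2)$ with $b<(1-2\delta)B_\infty$;
\item $p>0$ with $2H/(p+1)\le\delta$, so that $\E(\Gamma^+)^p\le\delta$;
\item $z_1$ such that $pg(x)/x\le\delta B(x)$ and $(1-2\delta)B(x)\ge b$ for $x\ge z_1$;
\item $q>0$ such that $qg(x)/x\ge2b$ for $x\le z_1$;
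\item $z_0\in(0,z_1)$ such that $2^qB(x)\le qg(x)/(2x)$ for $x\le z_0$;
\item $\eps\in(0,1)$ such that $2^q\,\E v(\Gamma^-x)\le\delta$ for all $x\in[z_0,2z_1]$, $h\in\cK$ and $t\ge0$.
\end{itemize}
The last choice is possible by \eqref{eq:small}, because $\E v(\Gamma^-x)\le(2H/z_0)\int_0^{z_1}v$ for these $x$.

Let $U(x)=\max\{(x/z_1)^{-q},(x/z_1)^p\}\ge1$. Then $U(\Gamma^+x)\le2^qU(x)$. The ratio $\E[v(\Gamma^-x)U(\Gamma^+x)]/U(x)$ is therefore at most $2^q$ everywhere. It is at most $\delta$ on $[z_0,2z_1]$ by the choice of $\eps$, and at most $\delta$ on $(2z_1,\infty)$ by the choice of $p$. Considering separately $x\le z_0$, $z_0<x<z_1$ and $x>z_1$, we obtain
\begin{equation}\label{eq:U}
g(x)U'(x)+B(x)\big(\E[v(\Gamma^-x)U(\Gamma^+x)]-U(x)\big)\le-bU(x)\qquad(x\ne z_1).
\end{equation}

Fix $h$ and $t$, start from one cell, and follow the larger daughter at each division. Let $X_s$ be the size of the followed cell at time $s$. Let $\Pi_s$ be the product of the values of $v$ at the birth sizes of the smaller daughters left behind up to time $s$. By \eqref{eq:U} and Dynkin's formula, $e^{bs}U(X_s)\Pi_s$ is a nonnegative supermartingale. Given the followed line, the subpopulations left behind are independent. If $N_{t+s}\le\eps e^{\lambda t}$, each of those founded by time $s$ has at most $\eps e^{\lambda t}$ cells at age $t$. Therefore
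\[
\PP_x(N_{t+s}\le\eps e^{\lambda t})\le\E_x\Pi_s\le e^{-bs}U(x).
\]
For $N_0$ independent ancestors this gives
\[
\PP_h\big(N_T\le\eps e^{\lambda(h)(T-s)}\big)\le Ce^{-N_0bs}\qquad(0\le s\le T).
\]
For $s>T$ the event is empty. Setting $y=\eps e^{-\lambda(h)s}$ proves iii) for $N_T$ and $y\le\eps$. Since $\lambda$ is bounded below on $\cK$, enlarging $C$ covers $y>\eps$. It also covers $\Mb_T$, because $N_T\le(N_0+1)\Mb_T$. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

\begin{lemma}\label{lem:stein}
Let $\sigma>0$ and $S(y)=(1-\sigma^2/|y|^2)_+\,y$, with $S(0)=0$. If $\theta,z\in\mathbb R^d$ satisfy $\big||z|-\sigma\big|\le\delta$ and $|\langle z,\theta\rangle|\le\delta|\theta|$, then
\[
|S(\theta+z)-\theta|\le\Big(\frac{\sigma^2|\theta|^2}{\sigma^2+|\theta|^2}\Big)^{1/2}+6\delta .
\]
\end{lemma}

\begin{proof}
Embed the vectors in $\mathbb R^{d+1}$. Removing the component of $z$ along $\theta$ moves $z$ by at most $\delta$, and leaves a vector whose norm is within $2\delta$ of $\sigma$. So there is $z'\perp\theta$ with $|z'|=\sigma$ and $|z-z'|\le3\delta$. We have $S(\theta+z')=w(\theta+z')$ with $w=|\theta|^2/(\sigma^2+|\theta|^2)$. Hence $|S(\theta+z')-\theta|^2=\sigma^2|\theta|^2/(\sigma^2+|\theta|^2)$. Finally, $S$ is $2$-Lipschitz: it is continuous, it vanishes for $|y|\le\sigma$, and elsewhere its differential is symmetric with eigenvalues $1\pm\sigma^2/|y|^2$.
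\end{proof}

We use the exponential inequality for degenerate $U$-statistics of Gin\'e, Lata\l a and Zinn \cite{GLZ} (see also \cite{HRB}) in the following weakened form. Let $X_1,\dots,X_n$ be i.i.d., and let $k$ be a bounded symmetric kernel with $\E k(X_1,y)=0$ and $\E k(X_1,y)^2\le v$ for all $y$. For a universal constant $C$ and all $x\ge1$,
\begin{equation}\label{eq:GLZ}
\PP\Big(\Big|\sum_{i\ne i'}k(X_i,X_{i'})\Big|>Cx^2\big(n\sqrt v+\sup|k|\big)\Big)\le Ce^{-x}.
\end{equation}
Indeed, one of the four parameters of that inequality is $\sup|k|$, and the other three are at most $n\sqrt v$.

Fix $n\ge1$, $x\ge1$ and $J\in\mathcal J_n$, and put $d=|J|\le n$. Let
\[
X_i=(\varphi_j(\Gamma_i)-\theta_j)_{j\in J},\qquad z=\frac1n\sum_{i\le n}X_i,\qquad \sigma^2=\frac dn .
\]
We have $|X_i|^2\le8d$ and $\E\langle X_i,u\rangle^2\le H|u|^2$ for all $u\in\mathbb R^d$. Since $\varphi_j^2=1+\varphi_{2j}/\sqrt2$ and $\sum_j\theta_j^2\le H$,
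\[
\big|\E|X_1|^2-d\big|\le\sqrt{dH/2}+H\le2H\sqrt d .
\]
Below, $C$ depends only on $H$. Outside an event of probability $Ce^{-x}$, we have
\[
\Big|\sum_i\big(|X_i|^2-\E|X_i|^2\big)\Big|\le Cd\sqrt{nx},\qquad
\Big|\sum_{i\ne i'}\langle X_i,X_{i'}\rangle\Big|\le Cx^2n\sqrt d,\qquad
|\langle z,\theta_J\rangle|\le\frac{Cx|\theta_J|}{\sqrt n}.
\]
These follow respectively from Hoeffding's inequality, from \eqref{eq:GLZ} with $v=8Hd$, and from Bernstein's inequality, using $d\le n$. The first two give $\big||z|^2-\sigma^2\big|\le Cx^2\sqrt d/n$, and so $\big||z|-\sigma\big|\le Cx^2/\sqrt n$. Thus Lemma \ref{lem:stein} applies with $\delta=Cx^2/\sqrt n$.

Take $x=u+3\log n$ with $u\ge1$. Since $|\mathcal J_n|\le C\log^2(en)$, the union of the exceptional events over all $n$ and all $J\in\mathcal J_n$ has probability at most $Ce^{-u}$. The blocks of $\mathcal J_n$ cover $\{1,\dots,n\}$. Outside that union, Parseval's identity and the triangle inequality in $\ell^2$ give, for every $n\geq1$,
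\[
\|\hat h_n-h\|_2\le\cR_n(h)^{1/2}+C|\mathcal J_n|^{1/2}\frac{(u+3\log n)^2}{\sqrt n}\le\cR_n(h)^{1/2}+Cu^2\frac{\log^3(en)}{\sqrt n}.
\]
The smallest $\Lambda\ge\sqrt H$ for which \eqref{eq:path} holds therefore satisfies $\PP(\Lambda>Cu^2)\le Ce^{-u}$. This gives the moment bounds.

As $\|\hat h_0-h\|_2\le\sqrt H\le\Lambda$, we have, including on $\{M_T=0\}$,
\[
\|\hat h-h\|_2\le\cR_{\Mb_T}(h)^{1/2}+\Lambda\log^3(e\Mb_T)\,\Mb_T^{\,-1/2}.
\]
Apply Minkowski's inequality. To the second moment of the last term, apply H\"older's inequality with exponents $1/(1-\rho)$ and $1/\rho$. Since $(\log^6(en)/n)^{1/\rho}\le C(\rho)/n$, this gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lemma}\label{lem:var}
Let $Y$ be a positive random variable with $I_\beta(Y)<\infty$. For every measurable $s:(0,\infty)\to[0,\infty)$,
\[
\int_0^\infty\E\frac{s(u)}{1+Ys(u)}\,du\le I_\beta(Y)^a\Big((2\beta+1)\int_0^\infty u^{2\beta}s(u)\,du\Big)^{1-a}.
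\]
For each $Q>0$, equality holds for some continuous $s$ with $\int u^{2\beta}s(u)\,du=Q$.
\end{lemma}

\begin{proof}
Let $\Psi(v)=\E(1+vY)^{-2}$, and let $\Delta(v)$ be the Lebesgue measure of $\{s>v\}$. Since $\E[x/(1+Yx)]=\int_0^x\Psi$, the left-hand side equals $\int_0^\infty\Psi\Delta$. Since $u^{2\beta}$ is increasing,
\[
(2\beta+1)\int_0^\infty u^{2\beta}s(u)\,du=(2\beta+1)\int_0^\infty\!\!\int_{\{s>v\}}u^{2\beta}\,du\,dv\ge\int_0^\infty\Delta(v)^{2\beta+1}dv,
\]
with equality when $s$ is nonincreasing. H\"older's inequality with exponents $1/a$ and $2\beta+1$ proves the bound.

The function $\Psi$ decreases continuously and strictly from $1$ to $0$. Take $s(u)=\Psi^{-1}((u/u_0)^{2\beta})$ for $u\le u_0$, and $s(u)=0$ otherwise. Then $\Delta=u_0\Psi^{1/(2\beta)}$, so both inequalities are equalities. Moreover $\int u^{2\beta}s=u_0^{2\beta+1}I_\beta(Y)/(2\beta+1)$, which equals $Q$ for a suitable $u_0$.
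\end{proof}

If a positive variable $Y$ satisfies $\PP(Y\le y)\le Cy^\kappa$ for all $y>0$, then
\begin{equation}\label{eq:integrate}
\E Y^{-p}\le1+\frac{Cp}{\kappa-p}\qquad(0<p<\kappa).
\end{equation}
By \eqref{eq:cond}, there are $p\in(a,1)$ and $b<B_\infty$ with $p\max_\cC\lambda<N_0b$. Proposition \ref{prop:N} iii) then gives
\begin{equation}\label{eq:neg}
\E_h\Mb_T^{\,-1}\le\E_h\Mb_T^{\,-p}\le Ce^{-p\lambda(h)T}\qquad(h\in\cC,\ T\ge0).
\end{equation}
Choose $\rho\in(a/p,1)$. The square of the last term of \eqref{eq:oracle} is at most $Ce^{-cT}e^{-a\lambda(h)T}$, uniformly on $\cC$. It remains to bound $\E_h\cR_{\Mb_T}(h)$.

\medskip
\noindent\textit{i)} On all three classes, $\sum_{j\ge D}\theta_j^2\le CD^{-2\beta}$ for $D\ge1$. For the H\"older classes this follows from Jackson's theorem on trigonometric approximation. Bound the term of $\cR_n$ of index $J$ by $|J|/n$ below level $l$, and by $|\theta_J|^2$ otherwise. With $n^{1-a}<2^l\le2n^{1-a}$, we get
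\begin{equation}\label{eq:Rn}
\cR_n(h)\le2^l/n+C2^{-2\beta l}+Cn^{-2\beta}\le Cn^{-a}.
\end{equation}
By Jensen's inequality and \eqref{eq:neg}, $\E_h\Mb_T^{\,-a}\le Ce^{-a\lambda(h)T}$. This proves i).

\medskip
\noindent\textit{ii)} For a positive variable $Y$,
\begin{equation}\label{eq:dom}
\E(1+vY)^{-2}\le\min\{1,\ v^{-p}\,\E Y^{-p}\}.
\end{equation}
By \eqref{eq:neg} and Fatou's lemma, $\E W_h^{-p}$ is bounded on $\cC$. Since $p>a$, so is $I_\beta(W_h)$. Thus $C^*$ is finite, and taking $h=1$ shows that it is positive.

By compactness, it suffices to consider sequences $T_i\to\infty$ and $h_i\to h$ in $\cC$. Put $m_i=e^{\lambda(h_i)T_i}$. Proposition \ref{prop:N} ii), together with \eqref{eq:neg}, \eqref{eq:dom} and dominated convergence, gives
\[
m_iI_\beta(\Mb_{T_i})=I_\beta(\Mb_{T_i}/m_i)\longrightarrow I_\beta(W_h).
\]
Fix $l$. The blocks of level below $l$ and the sum $\sum_{j>n}\theta_j^2$ contribute at most $(2^l+C)/n$ to $\cR_n$, because $2\beta>1$. At $n=\Mb_{T_i}$, this has expectation $o(m_i^{-a})$.

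For each block $J$ of level at least $l$, set $s(u)=|\theta_J(h_i)|^2/|J|$ when $\lceil u\rceil\in J$. Set $s=0$ elsewhere. The expected contribution of these blocks is the left-hand side in Lemma \ref{lem:var}, with $Y=\Mb_{T_i}$. By \eqref{eq:ratio},
\[
\int_0^\infty(2\pi u)^{2\beta}s(u)\,du\le\Big(1+\frac1{l+1}\Big)^{2\beta}\Big(L^2-\sum_{j<2^l}(2\pi j)^{2\beta}\theta_j(h_i)^2\Big).
\]
Apply the lemma, let $i\to\infty$, and then let $l\to\infty$. As $2\beta(1-a)=a$, we obtain
\[
\limsup_{i\to\infty}m_i^a\,\E_{h_i}\cR_{\Mb_{T_i}}(h_i)\le\Big((2\beta+1)(L^2-|h|_\beta^2)\Big)^{1-a}\Big(\frac{I_\beta(W_h)}{2\pi}\Big)^a .
\]
The right-hand side is at most $C^*(\beta,L)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\noindent\textbf{Construction of the priors.}
Fix $h_0\in\cD$ and put $m=e^{\lambda(h_0)T}$. Let $\zeta_j$ be i.i.d.\ symmetric variables of variance one, with a $C^1$ density supported in $[-\bar\zeta,\bar\zeta]$ and finite Fisher information $\iota\ge1$. By smoothly truncating and rescaling a Gaussian density, we can make $\iota$ arbitrarily close to $1$. We draw the kernel as
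\[
h_\xi=h_0+\sum_j\xi_je_j,\qquad \xi_j=\sqrt{s_j}\,\zeta_j .
\]
The sum is finite and $s_j>0$. The functions $e_j$ are continuous, linearly independent and symmetric about $1/2$, with $\int e_j=0$ and $\|e_j\|_2=1$. Write $\bP$ and $\bE$ for the joint law of $\xi$ and the process, and let $\cP$ be the compact convex set $\{h_\xi:|\xi_j|\le\bar\zeta\sqrt{s_j}\text{ for all }j\}$.

In both constructions below, the following holds for large $T$. We have $\cP\subset\cD$, the elements of $\cP$ are positive on the supports of the $e_j$, and, for all $h\in\cP$ and all vectors $u$,
\begin{equation}\label{eq:prior}
\|h-h_0\|_\infty\le Ce^{-cT},\qquad \int\frac{(\sum_ju_je_j)^2}{h}\le A|u|^2 ,
\end{equation}
with $A$ specified in each case. Proposition \ref{prop:N} i) and ii) then give
\begin{equation}\label{eq:mix}
\sup_{h\in\cP}\big|e^{\lambda(h)T}/m-1\big|\to0,\qquad M_T/m\to W_{h_0}\text{ in law under }\bP .
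\end{equation}
Projection onto $\cP$ in $\mathbb L^2$ does not increase the loss at a kernel of $\cP$. So we may assume that all estimators take values in $\cP$.

The matrix van Trees inequality (see \cite{GL}) states that an estimator $\tilde\xi$ based on $n$ i.i.d.\ observations satisfies
\[
\bE(\tilde\xi-\xi)(\tilde\xi-\xi)^\top\succeq\big(n\,\bE\mathcal I(\xi)+\mathcal I_0\big)^{-1}.
\]
Here $\mathcal I(\xi)$ and $\mathcal I_0$ are the Fisher information matrices of one observation and of the prior. The inequality applies to $\cG_n$-measurable estimators, because the $E_u$ are independent of $(\xi,(\Gamma_i))$. In our case $\mathcal I(\xi)\preceq A\,\mathrm{Id}$ and $\mathcal I_0=\mathrm{diag}(\iota/s_j)$, so the right-hand side dominates $\mathrm{diag}(s_j/(\iota+Ans_j))$. Take the trace against the Gram matrix of the $e_j$, whose diagonal entries equal $1$. For every $\cG_n$-measurable estimator $\tilde h$ we obtain
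\begin{equation}\label{eq:vt}
\bE\|\tilde h-h_\xi\|_2^2\ge\sum_j\frac{s_j}{\iota+Ans_j}.
\end{equation}

\medskip
\noindent\textbf{i) H\"older classes.}
Take $h_0=1$ for $\cH(\beta,L)$, and $h_0\in\cH^0(\beta,L')$ for $\cH^0(\beta,L)$. There are a constant $A$ and a compact interval in $(0,1/2)$ on which $h_0\ge2/A$. Divide this interval into $D=\lceil m^{1-a}\rceil$ equal pieces. In the $j$th piece, place a rescaled copy of a fixed nonzero function in $C_c^\infty(0,1)$ of integral zero. Add its reflection about $1/2$ and normalize in $\mathbb L^2$ to obtain $e_j$. Let $s_j=\delta^2/m$.

The function $h_\xi-h_0$ is a sum of disjoint bumps, of width of order $1/D$ and height at most $C\delta\sqrt{D/m}\le C\delta D^{-\beta}$. Its H\"older constant is thus at most $C\delta$. For small $\delta$ and large $T$, the set $\cP$ lies in the class and \eqref{eq:prior} holds. The squared diameter of $\cP$ is $4\bar\zeta^2\delta^2D/m$.

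Let $n=\lfloor wm\rfloor$. By \eqref{eq:stop}, the estimator equal to $\tilde h_T$ on $\{M_T\le n\}$ and to $h_0$ elsewhere is $\cG_n$-measurable. Hence \eqref{eq:vt} gives
\[
\bE\|\tilde h_T-h_\xi\|_2^2\ge\frac{\delta^2D}{m}\Big(\frac1{\iota+Aw\delta^2}-4\bar\zeta^2\,\bP(M_T>n)\Big).
\]
Choose $w$ with $4\bar\zeta^2\PP(W_{h_0}\ge w)<1/(4\iota)$. Then take $\delta$ small enough that also $Aw\delta^2\le\iota$. By \eqref{eq:mix}, the right-hand side is at least $\delta^2m^{-a}/(4\iota)$ for large $T$, and i) follows.

\medskip
\noindent\textbf{ii) Sobolev balls.}

\smallskip
\noindent\textbf{1) Choice of the centre.}
In \eqref{eq:Cstar} it suffices to take the supremum over kernels $h_0=\chi^2$ with $|h_0|_\beta<L$, where $\chi$ is a positive polynomial in $\cos(2\pi\gamma)$. Indeed, let $|h|_\beta<L$. Mixtures of the Fej\'er means of $h$ with the uniform density are positive cosine polynomials, and they approximate $h$ uniformly and in $|\cdot|_\beta$. The square root of such a polynomial is smooth, so its Fourier partial sums, normalized in $\mathbb L^2$, converge to it in every $C^k$. Finally, $h\mapsto I_\beta(W_h)$ is lower semicontinuous, by Proposition \ref{prop:N} ii) and Fatou's lemma.

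Fix such an $h_0$, let $k_0$ be the degree of $\chi$, and write $W=W_{h_0}$. Fix a nonzero continuous function $s\ge0$, compactly supported in $(0,\infty)$, such that
\begin{equation}\label{eq:budget}
\int_0^\infty(2\pi u)^{2\beta}s(u)\,du<L^2-|h_0|_\beta^2 .
\end{equation}
Put $D=m^{1-a}$, so that $D^{2\beta+1}=m$. For the indices $j$ with $s(j/D)>0$, take
\[
e_j=\chi\varphi_j,\qquad s_j=s(j/D)/m .
\]
For $j>k_0$ we have $\int\chi\varphi_j=0$ and $\|\chi\varphi_j\|_2^2=\int h_0(1+\varphi_{2j}/\sqrt2)=1$. On $\cP$,
\[
\|h_\xi-h_0\|_\infty\le CD/\sqrt m,\qquad \|h_\xi-h_0\|_2^2\le CD/m=Cm^{-a}.
\]
The first bound is exponentially small in $T$, since $\beta>1/2$. Thus \eqref{eq:prior} holds with $A=\sup_{h\in\cP}\|h_0/h\|_\infty$, which tends to $1$.

\smallskip
\noindent\textbf{2) The prior concentrates on the ball.}
Let
\[
\eta_i=\theta_i(h_\xi)-\theta_i(h_0)=\sum_j\xi_j\int\chi\varphi_i\varphi_j .
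\]
This variable depends only on the $\xi_j$ with $|i-j|\le k_0$. It is $O(m^{-1/2})$, and it vanishes unless $cD\le i\le CD$. In this range and for large $T$, we have $\theta_i(h_0)=0$ and $\sum_{j\ge1}(\int\chi\varphi_i\varphi_j)^2=\|\chi\varphi_i\|_2^2=1$. By uniform continuity of $s$,
\begin{equation}\label{eq:eta}
m\,\bE\eta_i^2=s(i/D)+o(1)\qquad\text{uniformly in }i .
\end{equation}
Hence the mean of $|h_\xi|_\beta^2-|h_0|_\beta^2=\sum_i(2\pi i)^{2\beta}\eta_i^2$ tends to the left-hand side of \eqref{eq:budget}. Changing one of the $O(D)$ variables $\xi_j$ changes this sum by $O(1/D)$. By the Efron--Stein inequality, its variance is $O(1/D)$. Thus $\bP(h_\xi\in\cS(\beta,L))\to1$. All losses are at most $Cm^{-a}$, so \eqref{eq:mix} gives
\begin{equation}\label{eq:bayes}
\mathfrak R_T(\cS(\beta,L))\ge\inf_{\tilde h_T}m^a\,\bE\|\tilde h_T-h_\xi\|_2^2-o(1).
\end{equation}

\smallskip
\noindent\textbf{3) Deterministic sample sizes.}
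Fix $w>0$, let $n=\lfloor wm\rfloor$, and put
\[
G(w)=\int_0^\infty\frac{s(u)}{1+ws(u)}\,du .
\]
By \eqref{eq:vt} and convergence of Riemann sums, uniformly over $\cG_n$-measurable estimators,
\begin{equation}\label{eq:fixedlow}
m^a\,\bE\|\tilde h-h_\xi\|_2^2\ge G(w)/\iota-o(1).
\end{equation}
Let $\check h_n$ be the projection of $\hat h_n$ onto $\cP$. We claim that
\begin{equation}\label{eq:fixedup}
\bE\big(m^a\|\check h_n-h_\xi\|_2^2-G(w)\big)_+\longrightarrow0 .
\end{equation}
For large $T$, the sum over $j>n$ in $\cR_n(h_\xi)$ vanishes. The finitely many blocks carrying the coefficients of $h_0$ contribute $O(1/m)$. The blocks meeting $[cD,CD]$ have length $o(D)$, by \eqref{eq:ratio}. The function $x\mapsto|J|x/(|J|+nx)$ is concave, so Jensen's inequality and \eqref{eq:eta} give $m^a\bE\cR_n(h_\xi)\le G(w)+o(1)$. The same function is $1$-Lipschitz, so changing one $\xi_j$ changes $m^a\cR_n(h_\xi)$ by $O(1/D)$. The variance of $m^a\cR_n(h_\xi)$ is therefore $O(1/D)$. Now \eqref{eq:fixedup} follows from \eqref{eq:path}, since $m^a\log^6(en)/n\to0$.

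\smallskip
\noindent\textbf{4) The random sample size.}
Take numbers $0<w_0<\dots<w_q$ that are not atoms of $W$. Put $n_k=\lfloor w_km\rfloor$ and $\Omega_k=\{n_{k-1}<M_T\le n_k\}$. By \eqref{eq:stop}, the estimator
\[
\tilde h_T\mathbf 1_{\Omega_k}+\check h_{n_k}\mathbf 1_{\Omega_k^c}
\]
is $\cG_{n_k}$-measurable. Apply \eqref{eq:fixedlow} to it, and bound the contribution of $\Omega_k^c$ by \eqref{eq:fixedup}. Uniformly in $\tilde h_T$,
\[
m^a\,\bE\big[\|\tilde h_T-h_\xi\|_2^2\,\mathbf 1_{\Omega_k}\big]\ge G(w_k)\big(\iota^{-1}-\bP(\Omega_k^c)\big)-o(1).
\]
Sum over $k$, and use \eqref{eq:mix} and \eqref{eq:bayes}:
\[
\liminf_{T\to\infty}\mathfrak R_T(\cS(\beta,L))\ge\sum_{k=1}^qG(w_k)\big(\PP(w_{k-1}<W\le w_k)+\iota^{-1}-1\big).
\]
First let $\iota\downarrow1$. Then refine the grid, with $w_0\to0$ and $w_q\to\infty$. As $G$ is bounded and continuous,
\[
\liminf_{T\to\infty}\mathfrak R_T(\cS(\beta,L))\ge\E G(W)=\int_0^\infty\E\frac{s(u)}{1+Ws(u)}\,du .
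\]
Finally, let $s$ increase, through functions satisfying the conditions of Step 1, to the extremal function of Lemma \ref{lem:var} for $Y=W$ and $Q=(2\pi)^{-2\beta}(L^2-|h_0|_\beta^2)$. By monotone convergence, the right-hand side tends to
\[
\Big((2\beta+1)(L^2-|h_0|_\beta^2)\Big)^{1-a}\Big(\frac{I_\beta(W_{h_0})}{2\pi}\Big)^a .
\]
The supremum over $h_0$ is $C^*(\beta,L)$. \qed

\subsection{Proof of Proposition \ref{prop:phase}}

Let $\rho\in(0,1)$. By \eqref{eq:oracle} and \eqref{eq:Rn}, $\E_h\|\hat h-h\|_2^2\le C(\E_h\Mb_T^{\,-a})^\rho$. Choose $b<B_\infty$ with $N_0b>\rho\max_\cC\mu$, and put $p=\rho\mu(h)/\lambda(h)\le a$. Proposition \ref{prop:N} iii) and \eqref{eq:integrate} give
\[
\E_h\Mb_T^{\,-a}\le\E_h\Mb_T^{\,-p}\le Ce^{-\rho\mu(h)T}
\]
uniformly on $\cC$. Taking $\rho$ close to $1$ proves the first assertion.

Let $x_1,\dots,x_{N_0}$ be the initial sizes. Since $\Phi_t(x_i)\to\infty$, we have, for every kernel,
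\[
\PP_h(M_T=0)=\exp\Big(-\sum_{i=1}^{N_0}\int_0^TB(\Phi_t(x_i))\,dt\Big)=e^{-(N_0B_\infty+o(1))T}.
\]
On this event the history is deterministic, so $\tilde h_T$ equals a fixed function. This function is at distance at least $\|h_1-h_2\|_2/2$ from $h_1$ or from $h_2$, which proves the second assertion. \qed

\end{document}
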